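# The Optimal Pathwise Stability Rate of Exact Mean-Field Filters with Additive Noise on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many control laws make a particle follow the posterior of a filtering problem exactly. We determine how fast such a law can bring together two particles driven by the same noise. The setting is a smooth nonlinear model on the $d$-dimensional torus, with nondegenerate additive noise in both the signal and the particles. No exact law contracts faster than $J/(2d)$, where $J$ is the steady-state Fisher information of the posterior, weighted by the particle noise. For $d\ge2$ and any nonconstant sensor, every smaller rate is achieved. For generic sensors, an explicit law built from the Knothe–Rosenblatt map is already stable, at a rate given by the chain rule for Fisher information. The optimal transport gain of the feedback particle filter can fail. For a Brownian signal and weak isotropic sensors, its contraction exponent is $(4-d)/(d+2)$ times the optimal one to leading order, so it is pathwise unstable for $d\ge5$.

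## 1. Introduction

Let a signal $X_t$ and its observation $Z_t\in\mathbb R^m$ satisfy
$$dX_t=a(X_t)\,dt+\sigma_B\,dB_t,\quad X_0\sim\pi_0,\qquad dZ_t=h(X_t)\,dt+dW_t,\tag{1}$$
with independent standard Brownian motions $B$ and $W$. Write $\mathcal L$ for the generator of the signal and $\mathcal Z_t=\sigma(Z_s:s\le t)$. The posterior density $\pi_t$ solves
$$d\pi_t=\mathcal L^*\pi_t\,dt+\pi_t\,(h-\pi_t(h))\cdot dI_t,\qquad dI_t=dZ_t-\pi_t(h)\,dt.\tag{2}$$

The ensemble Kalman filter (EnKF) and the feedback particle filter (FPF) represent the posterior through a *mean-field process*
$$d\bar X_t=\mathcal U_t(\bar X_t)\,dt+\mathcal V_t(\bar X_t)\,dZ_t+r\,d\bar B_t,\tag{3}$$
where the Brownian motion $\bar B$ and the initial point $\bar X_0$ are independent of each other and of (1). The control law $(\mathcal U,\mathcal V)$ is *exact* if $\bar X_0\sim\pi_0$ implies $P(\bar X_t\in\cdot\mid\mathcal Z_t)=\pi_t$ for all $t$.

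Exactness leaves much freedom. Taghvaei, Mehta and Georgiou (2020) compared exact laws for the scalar linear Gaussian model by running two copies of (3), with the same control law and noise, from different initial points. The copies approach each other exponentially for the stochastic forms of the EnKF, but not for the deterministic optimal transport form. That paper ends by asking how a stable mean-field process can be designed for a nonlinear, non-Gaussian model.

We answer this question, and find the best possible rate, in the following setting.

**Assumption I:** The state space is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure. The functions $a,h,\pi_0$ are smooth, and $\pi_0>0$. The $d\times d$ matrices $\sigma_B$ and $r$ are constant and invertible.

The governing quantity is
$$\lambda_*=\frac{J}{2d},\qquad J=\lim_{t\to\infty}\mathbb E\,\pi_t\big(|r^\top\nabla\log\pi_t|^2\big).\tag{4}$$
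The results are listed in Table 1.

1. No exact law is stable with a rate above $\lambda_*$ (Theorem 2).
2. An explicit triangular law never has a positive Lyapunov exponent. It is stable for an open dense set of sensors, even when the signal is chaotic (Theorem 3).
3. If $d\ge2$ and $h$ is nonconstant, every rate below $\lambda_*$ is achieved (Theorem 4).
4. The FPF is unstable for a Brownian signal with weak isotropic sensors when $d\ge5$ (Theorem 5).

*Table 1. Pathwise contraction rates under Assumption I.*

| Control law | Further assumptions | Rate |
|---|---|---|
| Any exact law | none | at most $\lambda_*$ |
| Triangular | Assumption II (generic) | $\frac12\min_jJ_j$, where $\sum_jJ_j=J$ |
| Triangular with stirring | $d\ge2$, $h$ nonconstant | any $\gamma<\lambda_*$ |
| Gradient gain (FPF), linearized flow | Brownian signal, isotropic $h=\varepsilon g$ | $\frac{4-d}{d+2}\lambda_*+o(\varepsilon^2)$ |

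The closest stability results concern linear models: Del Moral and Tugaut (2018), Taghvaei and Mehta (2018), and Hoffmann, Park and Stuart (2026), who prove contraction of the mean-field EnKF under detectability. For nonlinear models, the FPF is due to Yang, Mehta and Meyn (2013). The family of exact laws is studied by Abedi and Surace (2019) and by Pathiraja, Reich and Stannat (2021). Spantini, Baptista and Marzouk (2022) use triangular maps for discrete-time ensemble filtering. Taghvaei and Mehta (2023) ask what optimal transport gains over alternatives such as the Knothe–Rosenblatt map.

Several ideas below come from other fields. The volume identity in Theorem 2 is a conditional version of a formula of Baxendale (1989). For linear systems, "trace divided by dimension" appears as an optimal rate in Arnold, Crauel and Wihstutz (1983) and in Lelièvre, Nier and Pavliotis (2013). The stirring in Theorem 4 draws on Bochi's (2002) equalization of exponents and on Alberti's (1991) prescription of gradients outside a small set. Here it must be causal and cannot use $\bar B$. The threshold $d=4$ is known for isotropic potential Brownian flows (Le Jan, 1985; Baxendale and Harris, 1986), and Theorem 5 shows that it also governs the FPF.

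## 2. Construction of exact mean-field processes

Control laws are taken to be $\mathcal Z_t$-predictable and smooth in $x$, with every $C^j$ norm a locally bounded process. Then (3) generates a flow of diffeomorphisms $\Phi_{s,t}$ (Kunita, 1990). Put $\Phi_t=\Phi_{0,t}$ and $\Sigma_r=rr^\top$. If $\bar X_0$ has a smooth density, the conditional density $q_t$ of $\bar X_t$ given $\mathcal Z_t$ is smooth and solves
$$dq=\Big[\tfrac12\nabla^2\!:\!\big((\Sigma_r+\mathcal V\mathcal V^\top)q\big)-\nabla\cdot(\mathcal Uq)\Big]dt-\sum_i\nabla\cdot(\mathcal V_iq)\,dZ^i.\tag{5}$$

**The gradient law.** Let $\mathsf K_i$ be the gradient field that solves
$$-\nabla\cdot(\pi_t\mathsf K_i)=(h_i-\pi_t(h_i))\pi_t .$$
It is the solution of least $L^2(\pi_t)$ norm, and hence the one selected by optimal transport. Set $\mathcal V=\mathsf K$ and
$$\mathcal U=a+\tfrac12(\Sigma_r-\sigma_B\sigma_B^\top)\nabla\log\pi_t-\tfrac12\mathsf K\,(h+\pi_t(h))+\tfrac12\sum_i(\mathsf K_i\cdot\nabla)\mathsf K_i.\tag{6}$$
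For $r=\sigma_B$ this is the FPF.

**The triangular law.** For a positive density $\pi$, let $\pi(x_j\mid x_{<j})$ be the conditional density of the $j$-th coordinate given the preceding ones. The Knothe–Rosenblatt map
$$F^\pi_j(x)=\int_0^{x_j}\pi(y\mid x_{<j})\,dy$$
is a diffeomorphism of $\mathbb T^d$ that sends $\pi$ to the uniform law. For $f$ with mean zero, define
$$\mathcal K_\pi f=-(DF^\pi)^{-1}\,\partial_\epsilon F^{\pi+\epsilon f}\big|_{\epsilon=0}.$$
This field is *triangular*: its $j$-th component depends only on $x_1,\dots,x_j$. It is obtained by integration and differentiation, with no Poisson equation to solve. The triangular law is
$$d\bar X_t=\mathcal K_{\pi_t}[\circ\,d\pi_t](\bar X_t)+b^{\pi_t}(\bar X_t)\,dt+r\,d\bar B_t,\qquad b^\pi=-\tfrac12\mathcal K_\pi\big[\nabla\cdot(\Sigma_r\nabla\pi)\big].\tag{7}$$
Here $\circ\,d\pi_t$ is the Stratonovich form of (2),
$$\circ\,d\pi_t=\big[\mathcal L^*\pi_t-\tfrac12(|h|^2-\pi_t(|h|^2))\pi_t\big]dt+\pi_t(h-\pi_t(h))\circ dZ_t .$$

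**Proposition 1.** *Under Assumption I, a control law is exact if and only if $\pi_t$ solves (5). The laws (6) and (7) are exact. Exactness is preserved on adding any drift $u_t$ with $\nabla\cdot(\pi_tu_t)=0$. For (7) with such a drift added, $\xi_t=F^{\pi_t}(\bar X_t)$ satisfies*
$$d\xi_t=\big[DF^{\pi_t}(b^{\pi_t}+u_t)+\tfrac12\Sigma_r\!:\!\nabla^2F^{\pi_t}\big](\bar X_t)\,dt+DF^{\pi_t}(\bar X_t)\,r\,d\bar B_t.\tag{8}$$

Equation (8) contains no integral against $Z$. Given the observations, $\xi$ is an ordinary elliptic diffusion.

## 3. Stability of the mean-field process

Write $|x-x'|$ for the distance on $\mathbb T^d$. A control law is *stable with rate $\gamma>0$* if, for all $x,x'$,
$$\limsup_{t\to\infty}\frac1t\log|\Phi_t(x)-\Phi_t(x')|\le-\gamma\quad\text{a.s.}$$

### 3.1 A limit common to all exact laws

**Theorem 2.** *Under Assumption I, the limit $J$ exists and does not depend on $\pi_0$. It is positive if $h$ is nonconstant. Every exact law has the following properties.*

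*(i) For any smooth initial density, $\mathbb E\|q_t-\pi_t\|_{L^1}\le Ce^{-ct}$, where $C,c>0$ do not depend on the control law.*

*(ii) For almost every $x$, $\ \lim_t t^{-1}\log\det D\Phi_t(x)=-J/2$ a.s.*

*(iii) For every $x$ and almost every $x'$, $\ \liminf_{k\in\mathbb N}k^{-1}\log|\Phi_k(x)-\Phi_k(x')|\ge-\lambda_*$ a.s.*

*Moreover, if $r=\sigma_B$ and $\mu$ is the invariant law of the signal, then*
$$\lambda_*=\frac{\mathcal I-\mu(\nabla\cdot a)}{d},\qquad \mathcal I=\tfrac12\lim_{t\to\infty}\mathbb E|h(X_t)-\pi_t(h)|^2.\tag{9}$$

By (i), forgetting in distribution is automatic in this setting. What distinguishes the control laws is pathwise contraction. In (9), $\mathcal I$ is the rate at which the observations supply information. The entropy balance behind (9) goes back to Mayer-Wolf and Zakai (1984).

**Remark 1.** The scalar linear model lies outside Assumption I, but formula (4) reproduces its known rates. For particle noise variance $\Sigma_r$ and steady-state posterior variance $\Sigma_\infty$, it gives $\Sigma_r/(2\Sigma_\infty)$. In the notation of Taghvaei, Mehta and Georgiou (2020), the values $\Sigma_r=0$, $\Sigma_B$ and $\Sigma_B+\Sigma_\infty^2H^2$ yield their three rates $0$, $(\lambda_0-A)/2$ and $\lambda_0$.

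### 3.2 Stable designs

Define
$$J_j=\lim_{t\to\infty}\mathbb E\,\pi_t\big(|r^\top\nabla\log\pi_t(x_j\mid x_{<j})|^2\big),$$
where the gradient is taken in all variables. These numbers add up to $J$.

For $z\in\mathbb R^m$, let $\pi^z$ be the normalized positive eigenfunction of $\mathcal L^*-\frac12|h-z|^2$. It is the equilibrium of the filter for the observation path $Z_t=zt$.

**Assumption II:** For some $z$ and every $j$, the marginal of $\pi^z$ on $(x_1,\dots,x_j)$ is not invariant under any nontrivial shift of $x_j$.

Some such condition is needed, since a translation that commutes with the flow keeps two particles apart forever.

**Theorem 3.** *Consider the triangular law under Assumption I.*

*(i) For every $x$, almost surely,*
$$\lim_{t\to\infty}\frac1t\log\partial_j\Phi^j_t(x)=-\frac{J_j}2\quad(1\le j\le d),\qquad \lim_{t\to\infty}\frac1t\log\|D\Phi_t(x)\|=-\frac12\min_jJ_j\le0 .$$

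*(ii) Under Assumption II, every $J_j$ is positive and the law is stable with rate $\frac12\min_jJ_j$.*

*(iii) For any $a$, $\sigma_B$ and $m\ge1$, Assumption II holds on an open dense set of $h\in C^\infty(\mathbb T^d;\mathbb R^m)$.*

For $d=1$ this rate equals $\lambda_*$. In higher dimensions, the triangular law may divide the total contraction $J/2$ unevenly among the coordinates. The main result is that the division can always be made nearly even.

**Theorem 4.** *Under Assumption I, let $d\ge2$ and let $h$ be nonconstant. For every $\gamma\in(0,\lambda_*)$, there is an exact control law that is stable with rate $\gamma$. Hence $\lambda_*$ is the supremum of the stability rates of exact processes of the form (3).*

**Remark 2.** The optimal rate does not involve the Poincaré constant of the posterior, so it is not reduced by barriers between modes. It is an asymptotic rate. The construction uses large controls, and the time before contraction sets in may be long.

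### 3.3 Instability of the gradient law

Call a smooth function $g\ne0$ with mean zero *isotropic* if its Fourier coefficients satisfy
$$\sum_{k\ne0}|\hat g_k|^2\frac{(k\cdot v)^4}{|k|^4}=(\text{const.})\,|v|^4,\qquad v\in\mathbb R^d.\tag{10}$$
The average of $(k\cdot v)^4$ over $k\in\{\pm1\}^d$ is $3|v|^4-2\sum_iv_i^4$. A scalar example in every dimension $d\ge2$ is therefore
$$g(x)=\sqrt2\sum_i\cos x_i+d\,2^{(1-d)/2}\sum_{k\in\{\pm1\}^d,\ k_1=1}\cos(k\cdot x).$$

**Theorem 5.** *Under Assumption I, let $a=0$, $\sigma_B=\mathrm{Id}$, $r=\sqrt s\,\mathrm{Id}$ with $s>0$ fixed, and $h=\varepsilon g$ with $g$ isotropic. As $\varepsilon\to0$,*
$$\lambda_*=\frac{s\varepsilon^2\|g\|_{L^2}^2}{2d}+o(\varepsilon^2).$$
*For the gradient law (6), and for every $x$ and $v\neq0$, almost surely,*
$$\limsup_{t\to\infty}\Big|\frac1t\log|D\Phi_t(x)v|-\frac{d-4}{d+2}\,\lambda_*\Big|\le o(\varepsilon^2),$$
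*where the right side is deterministic. If $d\ge5$ and $\varepsilon$ is small enough, then $P(|\Phi_t(x)-\Phi_t(x')|\to0)=0$ for all $x\ne x'$.*

The case $s=1$ is the FPF. To leading order in this regime:

1. The FPF reaches one half of the optimal exponent for $d=2$, and one fifth for $d=3$.
2. For $d\ge5$, the instability comes from the feedback, since the signal flow consists of translations.
3. For $d\ge5$, the positive exponent is proportional to $s$. More noise makes the gradient law less stable, which reverses the ordering found for the linear model.

## 4. Particles with an approximate control law

The laws above use the exact posterior. A particle algorithm replaces them by approximations $\tilde{\mathcal U},\tilde{\mathcal V}$, adapted to $Z$ and to the particles' own independent noises and initial points. Let $\tilde X$ solve (3) with these coefficients, and with the same $\bar B$ and initial point as $\bar X$.

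**Corollary 6.** *Take a law from Theorem 3(ii) or from the proof of Theorem 4. For every $\eta>0$ there is $\delta>0$ such that*
$$\sup_t\mathbb E\big[\|\tilde{\mathcal U}_t-\mathcal U_t\|_\infty^2+\|\tilde{\mathcal V}_t-\mathcal V_t\|_\infty^2\big]\le\delta\quad\Longrightarrow\quad\sup_t\mathbb E|\tilde X_t-\bar X_t|^2\le\eta .$$

Thus errors in the control law do not accumulate along particle paths. We do not address how to construct such approximations.

## 5. Conclusion

For smooth models on the torus with nondegenerate additive noise, exactness fixes the rate of volume contraction at $J/2$. The control law decides only how this contraction is shared among directions. The triangular law shares it by the chain rule for Fisher information, and stirring shares it almost equally. The optimal transport gain can share it so unevenly that some directions expand.

Two questions remain open: the extension to $\mathbb R^d$, and the least control cost of a given rate.

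## Appendix A. Estimates for the posterior and the flow

Fix $\nu=d+20$ and put $M(\pi)=\|\pi\|_{H^\nu}+\|1/\pi\|_\infty$. Let $\mathcal F_t$ be generated by $\bar X_0$ and by $Z,\bar B$ up to time $t$. In this filtration, $I$ and $\bar B$ are independent Brownian motions.

We write $Y_t=o(t)$ *uniformly* if, for every $\eta>0$, the probability $P(\sup_{t\ge T}|Y_t|/t>\eta)$ tends to zero as $T\to\infty$, uniformly over initial data with $M(\pi_0)$ bounded. We often use the following form of the martingale law of large numbers. If $Y_k$ is $\mathcal F_{k+1}$-measurable, bounded in $L^2$, and $\mathbb E[Y_k\mid\mathcal F_{k-1}]\le c$, then $\sum_{l<k}Y_l\le ck+o(k)$ uniformly.

**Lemma A.1.** *There are variables $L_k\ge2$, depending on the increments of $Z$ on $[k-1,k]$, with $\mathbb E[L_k^p\mid\mathcal Z_{k-1}]\le C_p$ for all $p$, such that the following hold.*

*(a) $M(\pi_k)\le L_k$, and $M(\pi_t)\le L_kM(\pi_{k-1})$ on $[k-1,k]$.*

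*(b) For two filters driven by the same $Z$, put $\rho_k=\operatorname{osc}\log(\pi_k/\pi_k')$. Then $\rho_k\le(1-L_k^{-1})\rho_{k-1}$ and $\|\pi_k-\pi'_k\|_{H^\nu}\le L_k\rho_{k-1}$.*

*(c) Given $z,\delta,T$, there are an integer $t_0$ and $\alpha>0$, independent of $\pi_0$, such that $\sup_{t_0\le t\le t_0+T}\|\pi_t-\pi^z\|_{H^\nu}\le\delta$ with probability at least $\alpha$.*

*(d) Suppose that $\varphi(\pi)$ and its local Lipschitz constant in $H^\nu$ are polynomially bounded in $M(\pi)$. Then $|\mathbb E\varphi(\pi_t)-\bar\varphi|\le Ce^{-ct}$ for $t\ge1$, with $\bar\varphi,C,c$ independent of $\pi_0$.*

*Proof.* We use the pathwise transformation of Clark (1978) and the projective metric argument of Atar and Zeitouni (1997).

Cut $[k-1,k]$ each time $Z$ has moved a distance one, and let $N$ be the number of pieces. Under Wiener measure the successive exit times $\tau_i$ are i.i.d. and positive, so $P(N>j)\le e^\lambda(\mathbb Ee^{-\lambda\tau_1})^j$ for all $\lambda>0$. Hence $N$ has all exponential moments. Since $h$ is bounded, Girsanov's theorem gives the same for the true conditional law, uniformly in the past.

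Let $p_t$ be the unnormalized posterior. On a piece starting at $t'$, the function $e^{-h\cdot(Z_t-Z_{t'})}p_t$ solves a uniformly parabolic equation whose coefficients have deterministic $C^j$ bounds. Each piece therefore changes the mass, the upper and lower bounds, and the $H^\nu$ bound by at most a constant factor.

One piece has length at least $1/N$. On it, apply parabolic smoothing and the two-sided Gaussian bounds for the fundamental solution (Aronson, 1968). The propagator over $[k-1,k]$ then has kernel between $e^{-CN}$ and $e^{CN}$, and $L^1\to H^\nu$ norm at most $e^{CN}$. Take $L_k=e^{C'N}$ with $C'$ large. This gives (a) and, since $\|\pi-\pi'\|_{L^1}\le2\rho$, the second bound in (b). The first bound is Birkhoff's contraction inequality for positive kernels.

For (c), consider the event $\sup_{t\le t_0+T}|Z_t-zt|\le\eta$ with $\eta\le1/4$. Its probability is bounded below uniformly in $\pi_0$, and on it $L_k\le C(z)$. By (a) and (b), for large $t_0$, the density $\pi_{t_0}$ is close to the filter started from $\pi^z$. Now take $\eta$ small and use continuity of the pathwise equation in its initial value and in $Z$.

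For (d), restart a filter from the uniform density at time $t/2$. By (a) and (b), this changes $\mathbb E\varphi(\pi_t)$ by $O(e^{-ct})$. The law of the restarted filter depends on $\pi_0$ only through the law of $X_{t/2}$, which converges exponentially in total variation. So any two priors give values of $\mathbb E\varphi(\pi_t)$ within $Ce^{-ct}$ of each other. The Markov property of $\pi_t$ gives the limit. ∎

Call a law *regular* if, on each $[k,k+1]$, it is the same function of $\pi_k$ and of the increments of $Z$, with $C^4$ norms polynomially bounded in $\sup_{[k,k+1]}M(\pi_t)$. The laws (6) and (7) are regular, by elliptic regularity and by the formula for $\mathcal K_\pi$, respectively. Put
$$\Lambda_k=\sup_{k\le t\le k+1}\big(\|D\Phi_{k,t}\|_{C^1}+\|(D\Phi_{k,t})^{-1}\|_\infty\big).$$

**Lemma A.2.** *For a regular law, every conditional moment of $\log\Lambda_k$ given $\mathcal F_k$ is polynomially bounded in $M(\pi_k)$. In particular, $\log\Lambda_k=o(k)$ uniformly.*

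*Proof.* Stop the equation when the bound on the $C^4$ norms reaches $y^{1/3}$. Gronwall's inequality for the first three derivatives of the flow and for its inverse Jacobian, together with Sobolev embedding, gives $\mathbb E\Lambda_k\le\exp(Cy^{2/3})$ for the stopped flow. Thus $P(\log\Lambda_k>y)$ is at most $\exp(Cy^{2/3}-y)$ plus the probability of stopping. By Lemma A.1(a), the latter decays faster than any power of $y$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** If the law is exact, then $\pi_t$ solves (5). Conversely, suppose that $\pi_t$ solves (5), and let $q_t$ be any smooth signed solution. By Itô's formula, $q^2/\pi$ solves (5) with the additional source $-\pi|r^\top\nabla(q/\pi)|^2dt$. Hence
$$\frac d{dt}\int\frac{q_t^2}{\pi_t}=-\int\pi_t\Big|r^\top\nabla\frac{q_t}{\pi_t}\Big|^2.\tag{11}$$
This gives uniqueness for (5), and therefore exactness.

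For the gradient law, substitute (6) in (5) and use
$$\nabla^2\!:\!(\mathsf K_i\mathsf K_i^\top\pi)=\nabla\cdot\big(\mathsf K_i\nabla\cdot(\pi\mathsf K_i)+\pi(\mathsf K_i\cdot\nabla)\mathsf K_i\big).$$
The result is (2).

The map $(F^{\pi+\epsilon f})^{-1}\circ F^\pi$ sends $\pi$ to $\pi+\epsilon f$, and its velocity at $\epsilon=0$ is $\mathcal K_\pi f$. So $-\nabla\cdot(\pi\mathcal K_\pi f)=f$, and $\pi_t$ solves the Stratonovich form of (5) for the law (7). A drift with $\nabla\cdot(\pi_tu_t)=0$ does not affect this. Finally, in the Itô–Wentzell formula for $F^{\pi_t}(\bar X_t)$, the variation of $F^{\pi_t}$ cancels $DF^{\pi_t}\mathcal K_{\pi_t}[\circ\,d\pi_t]$, which leaves (8). ∎

**Proof of Theorem 2.** The limits $J$, $J_j$ and $\mathcal I$ exist by Lemma A.1(d). If $J=0$, then $\pi_t$ tends in probability to the uniform density. For nonconstant $h$, some $\pi^z$ is nonuniform: otherwise $\nabla\cdot a+\frac12|h-z|^2$ would be constant in $x$ for every $z$. Lemma A.1(c) then shows that $J>0$.

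(i) The density $\pi$ has Poincaré constant at most $CM(\pi)^2$. For a solution of (5) with $\int q=0$, identity (11) gives
$$\Big\|\frac{q_t}{\pi_t}\Big\|_{L^2(\pi_t)}\le\theta_{s,t}\Big\|\frac{q_s}{\pi_s}\Big\|_{L^2(\pi_s)},\qquad\theta_{s,t}=\exp\Big(-c\int_s^tM(\pi_u)^{-2}du\Big).\tag{12}$$
On $[k,k+1]$ we have $M(\pi_u)\le L_kL_{k+1}$. Conditioning on every second integer time gives $\mathbb E\theta_{s,t}\le Ce^{-c'(t-s)}$. Apply (12) to the difference of the two densities.

(ii) Let $\bar X_0\sim\pi_0$. Apply the Itô–Wentzell formula to the pulled-back density $\pi_t(\Phi_t)\det D\Phi_t$. By (5), the terms containing $\mathcal U$ and $\mathcal V$ cancel. Each of (5) and the flow contributes $\frac12\nabla\cdot(\Sigma_r\nabla\pi_t)$ to the drift. Taking logarithms,
$$d\log\big[\pi_t(\bar X_t)\det D\Phi_t(\bar X_0)\big]=\nabla\log\pi_t(\bar X_t)\cdot r\,d\bar B_t+f_t(\bar X_t)\,dt,$$
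$$f_t=\frac{\nabla\cdot(\Sigma_r\nabla\pi_t)}{\pi_t}-\tfrac12|r^\top\nabla\log\pi_t|^2 .$$
The martingale term and $\log\pi_t(\bar X_t)$ are $o(t)$ uniformly. Also $\pi_t(f_t)=-\frac12\pi_t(|r^\top\nabla\log\pi_t|^2)$.

Put $f^\circ_t=f_t-\pi_t(f_t)$. Apply (12) to the solution that starts from $f_s^\circ\pi_s$ at time $s$. This gives
$$\big|\mathbb E[f^\circ_s(\bar X_s)f^\circ_t(\bar X_t)\mid\mathcal Z_t]\big|\le\|f_s^\circ\|_\infty\|f^\circ_t\|_\infty\,\theta_{s,t}.$$
The correlations of $\pi_t(f_t)+J/2$ decay exponentially by Lemma A.1(d). Therefore
$$\mathbb E\Big|\int_0^t\big(f_s(\bar X_s)+J/2\big)ds\Big|^2\le Ct .$$
Use Chebyshev's inequality at the times $t=n^2$. Between consecutive such times, the integral of $|f_s(\bar X_s)|$ has second moment $O(n^2)$. Both resulting series converge, so
$$\log\det D\Phi_t(\bar X_0)=-Jt/2+o(t)\quad\text{uniformly}.\tag{13}$$
Fubini's theorem gives (ii).

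(iii) Fix a realization for which the limit in (ii) holds at almost every point. The set of $x'$ satisfying both
$$|\Phi_k(x')-\Phi_k(x)|\le e^{-(\lambda_*+2\epsilon)k}\quad\text{and}\quad\det D\Phi_k(x')\ge e^{-d(\lambda_*+\epsilon)k}$$
has volume at most $Ce^{-d\epsilon k}$, by a change of variables. By the Borel–Cantelli lemma, almost every $x'$ lies in only finitely many of these sets. The second condition holds for all large $k$, so the first eventually fails.

Finally, by (2), the drift of $\int\pi_t\log\pi_t$ is
$$-\tfrac12\pi_t(|\sigma_B^\top\nabla\log\pi_t|^2)-\pi_t(\nabla\cdot a)+\tfrac12\pi_t(|h-\pi_t(h)|^2).$$
The expected entropy is bounded, so the time average of the expected drift tends to zero. This is (9). ∎

## Appendix C. Proofs of Theorem 3 and Corollary 6

We combine local contraction with accessibility of the diagonal, as is customary for synchronization by noise (see Flandoli, Gess and Scheutzow, 2017).

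**Lemma C.1.** *Let $0\le2\beta<\gamma$, and let a regular law satisfy the following.*

*(a) Uniformly, including in $x$,*
$$\max_{0\le l\le k}\big\{\log\|D\Phi_{l,k}(\Phi_l(x))\|+\gamma(k-l)\big\}\le\beta k+o(k).$$

*(b) There is $\bar M$ such that, for every $\delta>0$, some $T$ and $\alpha>0$ have the following property. From any $(\pi_0,x,x')$, with probability at least $\alpha$, some integer $k\le T$ satisfies $|\Phi_k(x)-\Phi_k(x')|\le\delta$ and $M(\pi_k)\le\bar M$.*

*Then the law is stable with rate $\gamma-\beta$, and $\sup_{\pi_0,x,x'}\mathbb E|\Phi_t(x)-\Phi_t(x')|^2\to0$.*

*Proof.* Take $\eta>0$ and $\epsilon>0$ with $2\beta+3\epsilon<\gamma$. Suppose that $M(\pi_0)\le\bar M$. By (a) and Lemma A.2, there is a deterministic $C$ such that, with probability at least $1-\eta$,
$$\|D\Phi_{l,k}\|\le Ce^{(\beta+\epsilon)k-\gamma(k-l)},\qquad\Lambda_k\le Ce^{\epsilon k}\qquad\text{for all }l\le k .$$
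The difference $v_k$ of the two trajectories, lifted to $\mathbb R^d$, satisfies
$$v_k=D\Phi_{0,k}v_0+\sum_{l<k}D\Phi_{l+1,k}R_l,\qquad|R_l|\le\Lambda_l|v_l|^2 .$$
The series $\sum_le^{-(\gamma-2\beta-3\epsilon)l}$ converges. Induction therefore gives $|v_k|\le2C|v_0|e^{-(\gamma-\beta-\epsilon)k}$, provided that $|v_0|\le\delta$ for a suitable $\delta=\delta(\eta,\epsilon)$. Intermediate times cost a factor $\Lambda_k$.

By (b) and the Markov property, the first integer time at which the distance is at most $\delta$ and $M(\pi_k)\le\bar M$ has a geometric tail, uniformly in the initial data. Apply the preceding bound from that time, and let $\eta,\epsilon\to0$. ∎

Two consequences of (8) will be used for both designs.

**Arbitrary initial points.** Given $Z$, the diffusion (8) has a bounded transition density at any fixed time $\tau>0$, by the Gaussian upper bound. So the conditional law of $\Phi_\tau(x)$ is at most $C_\tau\pi_\tau$, where $C_\tau$ depends only on the coefficient bounds over $[0,\tau]$. This domination persists under any exact evolution. The variables $C_\tau$ are tight when $M(\pi_0)$ is bounded. Hence (13) holds for every initial point, uniformly.

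**Freezing the posterior.** Suppose that the coefficients of (8) depend continuously on the path of $\pi$ at the constant path $\pi^z$. For that path, (8) is the image under $F^{\pi^z}$ of an equation
$$dx=b_t(x)\,dt+r\,d\bar B$$
with deterministic $b_t$. To verify (b), it suffices to show that, for every pair and every $\delta$, some smooth path of $\bar B$ brings the pair within $\delta$ at an integer time.

Indeed, the solution is continuous in $\bar B$, Wiener measure has full support, and the set of pairs is compact. This gives a uniform probability and time horizon for the frozen equation. Lemma A.1(c) and continuous dependence of (8) on its coefficients transfer these to the true equation, with $\bar M=M(\pi^z)+1$.

Since $r$ is invertible, the first particle can be made to follow any smooth path $x_t$. The difference then solves
$$\dot v=b_t(x_t+v)-b_t(x_t).\tag{14}$$
For fixed $t$ and $v$, the right side has mean zero in $x_t$.

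**Proof of Theorem 3.** (i) The first $j$ coordinates of (7) form a closed equation on $\mathbb T^j$ with nondegenerate additive noise. When $\bar X_0\sim\pi_0$, its conditional law is the marginal $\pi_t^{(j)}$. The proof of (13) uses only (5) and the bounds of Lemma A.1, so it applies to this equation. Thus
$$\sum_{i\le j}\log\partial_i\Phi^i_t(x)=-\tfrac12J^{(j)}t+o(t)\quad\text{uniformly},$$
where $J^{(j)}$ is defined by (4) with $\pi_t^{(j)}$ in place of $\pi_t$.

We have $\log\pi^{(j)}=\log\pi^{(j-1)}+\log\pi(x_j\mid x_{<j})$ and $\int\nabla\pi(x_j\mid x_{<j})\,dx_j=0$. So the cross term in the Fisher information vanishes, and $J^{(j)}=J^{(j-1)}+J_j$. This proves the first limit.

Put $\gamma=\frac12\min_jJ_j$. The matrix $D\Phi_{l,k}$ is a product of triangular matrices. Each of its entries is a sum of $O(k^d)$ terms, and each term consists of at most $d-1$ off-diagonal factors and at most $d$ diagonal runs. An off-diagonal factor is at most $e^{o(k)}$ by Lemma A.2. A run of length $n$ is at most $e^{-\gamma n+o(k)}$. So condition (a) of Lemma C.1 holds with $\beta=0$. The diagonal entries give the matching lower bound for $\|D\Phi_t\|$.

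(ii) Under Assumption II, $\pi^z(x_j\mid x_{<j})$ is not constant. Lemma A.1(c) and the Markov property then give $J_j>0$.

It remains to steer (14), with $b=b^{\pi^z}$. Suppose that $v_1=\dots=v_{j-1}=0$ and $v_j\neq0$. If $b_j(x+v)=b_j(x)$ for all $x$, then the frozen diffusion of the first $j$ coordinates is invariant under the shift of $x_j$ by $v_j$. So is its unique invariant density, which is the marginal of $\pi^z$. This contradicts Assumption II.

Hence $b_j(x+v)-b_j(x)$ takes both signs as $x$ varies. By compactness, $v_j$ can be driven below any tolerance in bounded time. The same control works when $v_{<j}$ is sufficiently small, and $v_{<j}$ then stays small by triangularity and Gronwall's inequality. Choose the tolerances backward from $j=d$, and steer the coordinates in the order $1,\dots,d$. Lemma C.1 applies.

(iii) It suffices that, for some $z$, the Fourier coefficients of $\pi^z$ at $e_1,\dots,e_d$ are all nonzero. This condition is open in $h$, because the principal eigenvalue is simple.

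For density, choose $z$ outside the range of $h$, and let $\lambda$ be the principal eigenvalue. Take a density $\pi'$ close to $\pi^z$ in $C^\infty$, with these coefficients nonzero, and set
$$h'=z+\frac{h-z}{|h-z|}\sqrt{2(\mathcal L^*\pi'/\pi'-\lambda)} .$$
Then $h'$ is close to $h$, and $\pi'$ is the positive eigenfunction of $\mathcal L^*-\frac12|h'-z|^2$. ∎

**Proof of Corollary 6.** Both designs satisfy Lemma C.1 (see Appendix D for the second). Choose $T$ so that the supremum in its conclusion is at most $\eta/4$ for all $t\ge T$. Given $t$, let $k=\max(0,\lfloor t-T\rfloor)$. Then $\mathbb E|\Phi_{k,t}(\tilde X_k)-\bar X_t|^2\le\eta/4$.

The interval $[k,t]$ has length at most $T+1$, and the Lipschitz norms of $\mathcal U,\mathcal V$ on it are tight, uniformly in $k$. Stop when they exceed a large constant and apply Gronwall's inequality. Since the torus is bounded, this gives $\mathbb E|\tilde X_t-\Phi_{k,t}(\tilde X_k)|^2\le\eta/4$ for small $\delta$. ∎

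## Appendix D. Proof of Theorem 4

Put $\kappa(A)=\log(\|A\|\|A^{-1}\|)$. This function is nonnegative, subadditive under products, and invariant under scalar multiples. It also satisfies
$$\log\|A\|\le\tfrac1d\log|\det A|+\kappa(A).$$
Fix $\beta\in(0,\lambda_*/2)$ with $\lambda_*-\beta\ge\gamma$. We construct a regular exact law for which $\kappa_k=\kappa(D\Phi_{k,k+1}(\Phi_k(x)))$ satisfies
$$\mathbb E[\kappa_k\mid\mathcal F_{k-1}]\le\beta.\tag{15}$$

**The base law.** Add the drift $w_t/\pi_t$ to (7). Here $w_t$ is piecewise constant and $1$-periodic in time, and runs through the divergence-free fields
$$0,\qquad e_i,\qquad e_i\cos x_j,\qquad(e_i-e_j)\cos(x_i+x_j)\qquad(i\ne j).\tag{16}$$
This law is exact and regular.

Let $\pi^*$ denote $\pi^z$ for $z=0$. By Lemmas A.1 and A.2, we can choose $M_0>M(\pi^*)$ so large that, for the base law,
$$\mathbb E[2\log\Lambda_k\,;\,M(\pi_k)>M_0\mid\mathcal F_{k-1}]\le\beta/2.$$
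On intervals with $M(\pi_k)>M_0$, we use the base law. It remains to modify it on $[0,1]$ so that $\mathbb E\kappa_0\le\beta/2$ for all $x$, whenever $M(\pi_0)\le M_0$. All estimates below are uniform over these data. The parameters $L>M_0$, $\tau$, $\delta$, $n$, $\eta$ are chosen in this order.

**Step 1: the distortion can be predicted from the observations.** Let $1/\tau$ be an integer and $t_l=l\tau$. Let $\Phi^l$ be the base flow over $[t_{l-1},t_l]$. Let $\Psi^l$ be the flow of the same equation with $r\,d\bar B$ deleted, which is $\mathcal Z_{t_l}$-measurable. Define
$$A_l(y)=D\Psi^l\big((\Psi^l)^{-1}y\big),\qquad G_l=(\det A_l)^{1/d}A_l^{-1}\in SL(d).$$
Call an index $l<1/\tau$ *active* if $\sup_{t\le t_l}M(\pi_t)<L$ and $\|\Psi^l-\mathrm{id}\|_{C^6}<c_0$, where $c_0$ is a small constant depending on $d$. Along the base trajectory $x_l$, let $Q$ be the ordered product of the matrices $D\Phi^l(x_{l-1})$, with $G_l(x_l)$ inserted after each active step. We claim that $\mathbb E\kappa(Q)\le\beta/8$ for large $L$ and small $\tau$.

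First stop the coefficients when $M(\pi_t)$ reaches $L$. The following bounds hold in every $L^p$, conditionally on $\mathcal F_{t_{l-1}}$. We have $\|\Psi^l-\mathrm{id}\|_{C^6}=O(\tau^{1/2})$. With $x=x_{l-1}$ and $\tilde x=(\Psi^l)^{-1}\Phi^l(x)$,
$$\tilde x-x=r(\bar B_{t_l}-\bar B_{t_{l-1}})+O(\tau).$$
Consequently,
$$D\Psi^l(\tilde x)-D\Psi^l(x)=D^2\Psi^l(x)\,r(\bar B_{t_l}-\bar B_{t_{l-1}})+O(\tau^{3/2}).$$
The leading term is $O(\tau)$. It has conditional mean zero, because $\bar B$ is independent of $Z$.

Subtracting the two variational equations shows that $D\Phi^l(x)-D\Psi^l(x)$ is a $dI$-integral with integrand $O(\tau^{1/2})$, plus $O(\tau^{3/2})$. Since $A_l^{-1}=\mathrm{Id}+O(\tau^{1/2})$, it follows that
$$A_l(x_l)^{-1}D\Phi^l(x_{l-1})=\mathrm{Id}+E_l,\qquad E_l=O(\tau),\qquad\mathbb E[E_l\mid\mathcal F_{t_{l-1}}]=O(\tau^{3/2}).$$
The inverses of these matrices obey the same bounds. By Doob's inequality and the discrete Gronwall inequality, the partial products and their inverses converge to $\mathrm{Id}$ as $\tau\to0$, with the maximum over $l$ converging in $L^2$.

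The $C^6$ condition fails at some step with probability $O(\tau^p)$ for every $p$, while $\kappa(Q)=O(1/\tau)$ in $L^2$. This event is therefore negligible.

Now remove the stopping. If $M(\pi_t)$ reaches $L$, the part of $Q$ after the preceding grid time is a Jacobian of the base flow, and its $\kappa$ is at most $4\log\Lambda_0$. Hence
$$\limsup_{\tau\to0}\mathbb E\kappa(Q)\le C(M_0)\,P\Big(\sup_{t\le1}M(\pi_t)\ge L\Big)^{1/2},$$
which proves the claim.

**Step 2: the corrections are realized by maps that preserve the posterior.** A matrix near the identity in $SL(d)$ is a product of a fixed sequence of shears $\mathrm{Id}+c\,e_ie_j^\top$, $i\ne j$, whose coefficients depend smoothly on the matrix. This follows from Gaussian elimination and the identity
$$\begin{pmatrix}\lambda&0\\0&\lambda^{-1}\end{pmatrix}=\begin{pmatrix}1&\lambda-\lambda^2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\lambda^{-1}&1\end{pmatrix}\begin{pmatrix}1&\lambda-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
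So, for active $l$, the field $G_l(x)$ is a product of shears with coefficients $c(x)$ bounded in $C^5$.

Choose a smooth periodic function $S$ such that $|S''|\le C/\delta$, and $S''=1$ outside a set of measure $\delta$. For a shear $\mathrm{Id}+c(x)e_ie_j^\top$ and $\pi=\pi_{t_l}$, put
$$\vartheta=n^{-2}\pi(x)c(x)S(nx_j),\qquad u=\frac{e_i\,\partial_j\vartheta-e_j\,\partial_i\vartheta}{\pi}.\tag{17}$$
Then $\nabla\cdot(\pi u)=0$, and
$$u=O(n^{-1}),\qquad u_j=O(n^{-2}),\qquad Du=c\,S''(nx_j)\,e_ie_j^\top+O(n^{-1}).$$
The time-one map of $u$ preserves $\pi$ and moves points by $O(1/n)$. Its derivative is $\mathrm{Id}+c(x)S''(nx_j)e_ie_j^\top+O(1/n)$.

Insert these maps at the active times, instantaneously for now. Consider the event that every inserted map is entered at a point with $S''(nx_j)=1$. On this event, the Jacobian over $[0,1]$ differs from $Q$ by a term that tends to zero in probability as $n\to\infty$.

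Whenever a map is applied, the conditional law of the particle is at most $C(L,\tau)\pi_{t_l}$, by the domination in Appendix C. So the complementary event has probability at most $C(L,\tau)\delta$. For large $n$, the value of $\kappa$ for the full Jacobian has $L^2$ norm at most $C(L,\tau)\log(1/\delta)$. Thus
$$\limsup_{n\to\infty}\mathbb E\kappa_0\le\beta/8+C(L,\tau)\sqrt\delta\log(1/\delta).$$
Choose $\delta$ and then $n$ so that $\mathbb E\kappa_0\le\beta/4$.

**Step 3: the maps are replaced by drifts.** Take $\eta<\tau/2$. On $(t_l,t_l+\eta]$, add the fields (17) to the base drift one after another, each divided by the length of its time slot. Keep $\vartheta$ fixed, but use the current density $\pi_t$ in the denominator. The resulting law is regular, and it is exact by Proposition 1.

Rescale each slot to unit length. As $\eta\to0$, the base coefficients vanish and the added drift converges to $u$. So the flow converges in $C^1$, in probability, to the flow of Step 2. The time integral of the $C^1$ norm of the added drift has moments bounded independently of $\eta$. By Itô's formula, $\kappa_0$ is then bounded in $L^2$ independently of $\eta$. Hence $\mathbb E\kappa_0\le\beta/2$ for small $\eta$, and (15) follows.

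**Step 4: stability.** No correction acts on $[0,\tau]$, so (13) holds for every initial point. By (15), $\sum_{l<k}\kappa_l\le\beta k+o(k)$ uniformly. Therefore
$$\log\|D\Phi_{l,k}\|\le-\lambda_*(k-l)+\beta k+o(k),$$
which is condition (a) of Lemma C.1, with $\lambda_*$ in place of $\gamma$.

For condition (b), freeze the posterior at $\pi^*$. In the coordinates $\xi$, the flow $\Psi^l$ solves an ordinary differential equation, so it depends continuously on the path of $\pi$. For small $\tau$, all the thresholds above hold strictly at the constant path. The reduction to (14) therefore applies. The frozen drift $b_t$ is $1$-periodic, and it equals $b^{\pi^*}+w_t/\pi^*$ outside the slots.

Let $v\ne0$ be a shortest lift of the difference. We claim that, for some field $w$ in (16), the function $v\cdot w/\pi^*$ is not invariant under translation by $v$. Suppose otherwise, and take $i$ with $v_i\neq0$.

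- The field $e_i$ shows that $\pi^*$ is invariant.
- The fields $e_i\cos x_j$ then give $v_j=0$ for all $j\ne i$.
- The field $(e_i-e_j)\cos(x_i+x_j)$, available because $d\ge2$, then gives $v_i=0$, a contradiction.

The list (16) also contains $0$. So, on some time interval, $v\cdot(b_t(x+v)-b_t(x))$ is not identically zero in $x$. It has mean zero, so it is negative at some point.

Hold the first particle at that point for a short time. During the rest of the period, move it rapidly along an equidistributed line, which makes the net change in (14) arbitrarily small. One period then strictly decreases $|v|$. By compactness, the decrease is uniform on $\{|v|\ge\delta'\}$ for each $\delta'>0$. This verifies (b), and Lemma C.1 gives stability with rate $\lambda_*-\beta\ge\gamma$.

Theorem 2(iii) shows that no rate above $\lambda_*$ is possible. ∎

## Appendix E. Proof of Theorem 5

**Step 1: the posterior is close to uniform.** The constants of Lemma A.1(a) are uniform for $\varepsilon\le1$. By (2),
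$$\pi_t-1=e^{t\Delta/2}(\pi_0-1)+\varepsilon\int_0^te^{(t-u)\Delta/2}\big[(g-\pi_u(g))\pi_u\big]\cdot dI_u.\tag{18}$$
Put $\omega(\pi)=\|\pi-1\|_{H^\nu}/\varepsilon$ and $\Xi=M+\omega$. Burkholder's inequality gives $\omega(\pi_t)\le e^{-t/2}\omega(\pi_0)+\zeta_t$, where $\|\zeta_t\|_{L^p}\le C_pM(\pi_0)$. Iterate this over windows of integer length $T$ and use the martingale law of large numbers. For every $K$,
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\Xi(\pi_{kT})^K\le C_K\quad\text{a.s.},\tag{19}$$
with $C_K$ independent of $T$ and $\varepsilon$. Since $J$ is proportional to $s$, formulas (9) and (18) also give the stated expansion of $\lambda_*$.

Below, $O(\varepsilon^j)$ denotes a field whose $C^3$ norm is at most $C\varepsilon^j\Xi(\pi_0)^K$ in $L^p$, uniformly in $t$, for every $p$ and suitable $C,K$. Let $-\Delta\psi=g$. Elliptic regularity gives $\mathsf K=\varepsilon\nabla\psi+O(\varepsilon^2)$, so
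$$d\bar X=\big[\tfrac12(s-1)\nabla\pi_t+O(\varepsilon^2)\big]dt+\mathsf K\,dI+\sqrt s\,d\bar B .$$

**Step 2: removal of the first-order drift.** Let $\chi_t=\Delta^{-1}(\pi_t-1)$, so that
$$d\chi_t=\tfrac12(\pi_t-1)\,dt-(\varepsilon\psi+O(\varepsilon^2))\cdot dI .$$
Put $c=(1-s)/(1+s)$ and $H_t(x)=x+c\nabla\chi_t(x)$. In this definition, multiply $\chi_t$ by a fixed smooth cutoff of $\|\pi_t-1\|_{H^{\nu-1}}^2$, equal to one near zero, so that $\|DH_t-\mathrm{Id}\|\le1/2$ always. The terms produced by the cutoff are $O(\varepsilon^j)$ for every $j$.

By the Itô–Wentzell formula, the first-order drift of $Y_t=H_t(\bar X_t)$ is $\frac12[(s-1)+c+cs]\nabla\pi_t=0$. Thus
$$dY=\tilde b_t\,dt+\big[(1-c)\varepsilon\nabla\psi+O(\varepsilon^2)\big]dI+\sqrt s\,\big[\mathrm{Id}+c\nabla^2\chi_t+O(\varepsilon^2)\big]d\bar B,$$
where $\tilde b_t=O(\varepsilon^2)$. All these fields are $\mathcal Z_t$-measurable and are evaluated at $\bar X_t$. The maps $H_t$ are uniformly bi-Lipschitz, so it suffices to study the flow $\tilde\Phi$ of $Y$.

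**Step 3: averaging.** Let $v_t$ be a tangent vector for $\tilde\Phi$, and let $\theta_t=v_t/|v_t|$. Up to $O(\varepsilon^3)$, the drift of $\log|v_t|$ is $\Gamma_t(\bar X_t,\theta_t)$, where
$$\Gamma_t(x,\theta)=\theta\cdot D\tilde b_t\,\theta+\sum_N\Big(\tfrac12|N\theta|^2-(\theta\cdot N\theta)^2\Big).$$
The sum runs over the matrices $(1-c)\varepsilon\nabla^2\psi_i$ for $i\le m$, and $\sqrt s\,c\,\partial_l\nabla^2\chi_t$ for $l\le d$.

The first term integrates to zero in $x$. With $\hat k=k/|k|$, Parseval's identity gives
$$\int\Gamma_t(x,\theta)\,dx=\sum_{k\ne0}w_k(t)\Big(\tfrac12(\hat k\cdot\theta)^2-(\hat k\cdot\theta)^4\Big),$$
$$w_k(t)=(1-c)^2\varepsilon^2|\hat g_k|^2+sc^2|k|^2|\hat\pi_k(t)|^2 .$$
Apply the Itô isometry in (18), and note that $(1-c)^2+sc^2=s$. This yields
$$\sum_k\big|\mathbb Ew_k(t)-s\varepsilon^2|\hat g_k|^2\big|\le C(\varepsilon^2e^{-t}+\varepsilon^3)\,\Xi(\pi_0)^K .$$

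Taking Laplacians in (10) shows that the averages of $(\hat k\cdot\theta)^2$ and $(\hat k\cdot\theta)^4$, weighted by $|\hat g_k|^2$, are $1/d$ and $3/(d(d+2))$. The leading value of $\mathbb E\int\Gamma_t\,dx$ is therefore independent of $\theta$, and equals
$$\ell=s\varepsilon^2\|g\|_{L^2}^2\Big(\frac1{2d}-\frac3{d(d+2)}\Big)=\frac{d-4}{d+2}\cdot\frac{s\varepsilon^2\|g\|_{L^2}^2}{2d}.$$

On a window $[0,T]$, replacing $(\bar X_t,\theta_t)$ by $(\bar X_0+\sqrt s\bar B_t,\theta_0)$ changes $\mathbb E\Gamma_t$ by at most $C_T\varepsilon^3\Xi(\pi_0)^K$. The Brownian motion is independent of the field $\Gamma_t$, and its law on $\mathbb T^d$ becomes uniform exponentially fast. Integrating in time, we obtain, for every initial point and unit vector $\theta$,
$$\big|\mathbb E\log|D\tilde\Phi_T\,\theta|-T\ell\big|\le(C\varepsilon^2+C_T\varepsilon^3)\,\Xi(\pi_0)^K,\tag{20}$$
where $C$ and $K$ do not depend on $T$.

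Apply (20) conditionally on successive windows. By (19), Lemma A.2 and the martingale law of large numbers,
$$\limsup_{t\to\infty}\big|t^{-1}\log|v_t|-\ell\big|\le C\varepsilon^2/T+C_T\varepsilon^3\quad\text{a.s.}$$
Since $T$ is arbitrary, this proves the estimate in the theorem.

**Step 4: particles do not merge.** Let $d\ge5$. Choose $T$, and then $\varepsilon$, so that the last error is below $\ell/2$.

Take two distinct trajectories of $\tilde\Phi$. Let $\delta_k$ be their distance at time $kT$, and let $\theta_k$ be the direction of a shortest segment from the first to the second. Let $y_k$ be the logarithmic growth of $\theta_k$ over the next window, under the linearized flow at the first trajectory. Estimate (20) holds for every direction, so the same law of large numbers gives
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}y_k\ge\ell/2\quad\text{a.s.}$$

Let $\tilde\Lambda_k$ be the analogue of $\Lambda_k$ for $\tilde\Phi$ on this window. By Lemma A.2, the averages of $(\log\tilde\Lambda_k)^2$ are almost surely bounded. We always have
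$$|\log(\delta_{k+1}/\delta_k)-y_k|\le2\log\tilde\Lambda_k .$$
By Taylor's formula, the left side is also at most $C\tilde\Lambda_k^2\delta_k$ whenever that quantity is small.

On the event $\delta_k\to0$, the averages of these errors therefore tend to zero. On that event, $\liminf_nn^{-1}\log\delta_n\ge\ell/2>0$, which is impossible. So the event has probability zero. ∎
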